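\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\tr}{\operatorname{tr}}

\title{\LARGE \bf Harmonic Pole Placement with a Generic Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Harmonic pole placement computes a periodic feedback from a Sylvester equation with a free parameter, and succeeds when the solution is invertible at all times. For time-invariant plants, this parameter is chosen by an observability test or at random. We study both rules for real periodic plants. In dimension at least two, the observability test with a fixed input weight is valid for all nonresonant targets if and only if the weighted plant is a controllable time-invariant system in periodic coordinates. For independent standard Gaussian harmonics, in the limit of many harmonics, the probability of success is asymptotic to twice the ratio of the closed loop and open loop monodromy determinants. We prove this law for stable poles tending to infinity at a common rate, if the plant is smooth and satisfies a rank condition near one instant. We also prove it for long design periods, if the plant is controllable and the target poles lie to the left of all open loop poles. Finally, one controller state restores genericity. For every controllable plant and every nonresonant target with cyclic monodromy, almost every parameter with enough harmonics then succeeds.
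\end{abstract}

\section{Introduction}
Harmonic modeling replaces a Linear Time Periodic (LTP) system by a Linear Time Invariant (LTI) system of infinite dimension \cite{Blin}. Its purpose is to make LTI design methods available for periodic plants. Riedinger and Daafouz \cite{RD} carried this out for pole placement. One chooses a target matrix $\Lambda$ and a periodic parameter $G$, solves a linear Sylvester equation for $P$, and sets $K=GP^{-1}$.

In finite dimension this method is attractive because $G$ is easy to choose \cite{dSB,BdS}. Suppose that the plant is controllable and has no eigenvalue in common with $\Lambda$. With one input, $P$ is invertible exactly when $(G,\Lambda)$ is observable. With any number of inputs and $\Lambda$ cyclic, almost every $G$ works. For LTP systems, \cite{RD} proposes a parameter for one special family of poles, shows on a numerical example that observability is not sufficient, and asks how $G$ should be chosen.

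The existence of pole placing gains is classical \cite{Brunovsky,Kabamba}. Stronger results assign Lyapunov invariants \cite{Popova} or the whole transition matrix \cite{AG,LZT}. These constructions do not tell whether a given, or a typical, parameter works in the Sylvester equation. We prove three results on this question.
\begin{enumerate}
\item For $n\geq2$ states and $G(t)=g(t)c$, observability of $(c,\Lambda)$ suffices for all nonresonant $\Lambda$ only if the plant with input weight $g$ is LTI in periodic coordinates (Theorem~\ref{rigid}).
\item In the limit of many harmonics, the fraction of parameters that work is asymptotic to
$$2\,\frac{\det(\text{closed loop monodromy})}{\det(\text{open loop monodromy})}$$
(Theorem~\ref{law}). This holds for uniformly fast poles under a local smoothness and rank condition. It also holds for long design periods, for controllable plants and poles to the left of the open loop spectrum. The fraction is exponentially small, and its leading term does not depend on the input matrix.
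\item If $G$ is given one more column and the controller one state, then almost every $G$ with enough harmonics works. This holds for every controllable plant and every nonresonant target with cyclic monodromy (Theorem~\ref{extra}).
\end{enumerate}

The second result is a persistence estimate, that is, an estimate of the probability that a random function has no zero. Exact rates are known in few cases \cite{AS}; see \cite{IL} for recent estimates for scalar random periodic functions. Our proof uses the determinant as a harmonic function. This device is familiar for Wishart processes and non-colliding particles \cite{Bru,Grabiner}, where symmetry gives explicit transition laws. Here the noise is degenerate, there is in general no such symmetry, and the boundary condition is periodic. The third result uses an extra dimension in the manner of Whitney's embedding theorem, as is done for Luenberger observers in \cite{AP}. We have not found any of the three statements in the literature.

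Section II gives the setting and the results that we quote. Section III contains the three theorems and their proofs. Section IV applies them, in particular to the example of \cite{RD}.

{\bf Notation:} $A'$ is the transpose of $A$, $|A|$ its Frobenius norm and $Id$ the identity. Operator norms are written $\|\cdot\|$. A matrix is cyclic if its minimal and characteristic polynomials agree. For a Markov kernel $Q$ we write $Qf(x):=\int f(y)Q(x,dy)$. Positive constants $c$ and $C$ may change from line to line.

\section{Preliminaries and problem formulation}
Consider the real $T$-periodic system
\begin{equation}\dot x=A(t)x+B(t)u,\quad x\in\R^n,\ u\in\R^m,\label{ltp}\end{equation}
with $A\in L^2([0\ T])$ and $B\in L^\infty([0\ T])$. Its transition matrix is $\Phi(t,s)$ and its monodromy matrix is $\Psi:=\Phi(T,0)$. It is controllable on an interval if its Gramian on that interval is positive definite. It is controllable if this holds on some interval, and then it holds on every interval of length $nT$ \cite{Brunovsky}.

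\begin{definition}
A real $\nu\times\nu$ matrix $\Lambda$ is \emph{nonresonant} if $e^{T\Lambda}$ and $\Psi$ have no common eigenvalue.
\end{definition}

For such a $\Lambda$ and a bounded real $T$-periodic $m\times\nu$ matrix function $G$, the equation
\begin{equation}\dot P=A(t)P-P\Lambda-B(t)G(t)\label{syl}\end{equation}
has a unique $T$-periodic solution. It is determined by
\begin{multline}P(t)-\Phi(t,t+T)P(t)e^{T\Lambda}\\=\int_t^{t+T}\Phi(t,s)B(s)G(s)e^{(s-t)\Lambda}ds.\label{stein}\end{multline}
Equation \eqref{syl} is the time domain form of the harmonic Sylvester equation \cite[Theorem 4]{RD}.

\begin{definition}
For $\nu=n$, the parameter $G$ is \emph{admissible} if $\det P(t)\neq0$ for all $t$.
\end{definition}

In that case $u=-GP^{-1}x$ and $z=P^{-1}x$ give $\dot z=\Lambda z$. One may also design with period $kT$, for an integer $k\geq1$.

We quote two results. The first is \cite[Theorem 1]{LZT}; the LTI case is \cite[Theorem 3]{AG}. Its gain is built from Gramians and needs no smoothness of the coefficients.

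\begin{theorem}\label{steer}
Suppose that an interval is divided into five subintervals, on each of which a linear system is controllable. Then every matrix with positive determinant is the transition matrix over that interval of some bounded state feedback.
\end{theorem}

\begin{theorem}[\cite{HM}, Theorem 1.3]\label{harris}
Let $Q$ be a Markov kernel and $V\geq0$ a function with $QV\leq\gamma V+C_1$, where $0<\gamma<1$. Suppose that $Q(x,\cdot)\geq a\mu_0$ whenever $V(x)\leq R$, where $a>0$, $\mu_0$ is a probability measure and $R>2C_1/(1-\gamma)$. Then there are $\beta>0$ and $\theta<1$, depending only on $\gamma,C_1,R,a$, such that $Q$ contracts differences of probability measures by the factor $\theta$ in the norm $\int(1+\beta V)d|\mu|$.
\end{theorem}

Our problem has three parts: find the plants for which observability implies admissibility, measure the set of admissible parameters, and modify the design so that a generic parameter is guaranteed to work.

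\section{Main result}
\subsection{When observability is enough}
The counter-example of \cite{RD} uses a constant row $G=c$. We also allow a periodic input weight $g$, adapted to the plant but independent of the poles.

\begin{theorem}\label{rigid}
Let $n\geq2$, let $g$ be a bounded $T$-periodic function with values in $\R^m$, and put $b:=Bg$. The following are equivalent.
\begin{enumerate}
\item[(i)] $G=gc$ is admissible for every nonresonant $n\times n$ matrix $\Lambda$ and every constant real row $c$ such that $(c,\Lambda)$ is observable.
\item[(ii)] There are a constant controllable pair $(F,f)$ and an absolutely continuous, invertible, $T$-periodic matrix $U$ such that $\dot U=AU-UF$ and $b=Uf$ a.e.
\end{enumerate}
\end{theorem}
\begin{proof}
Under (ii), $P=UX$ with $FX-X\Lambda=fc$, and $X$ is invertible by the single input criterion of \cite{dSB}.

Assume (i). Let $p(t,\lambda)$ be the periodic solution of $\dot p=(A-\lambda Id)p-b$. By \eqref{stein}, it is meromorphic in $\lambda$ and holomorphic outside the discrete set $Z$ where $e^{T\lambda}$ is an eigenvalue of $\Psi$. By (i), for any $n$ distinct points outside $Z$ that form a self-conjugate set, the corresponding vectors $p(t,\lambda)$ are independent. Fix distinct real $\lambda_0,\dots,\lambda_n\notin Z$ and put
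$$P:=[p(t,\lambda_1)\cdots p(t,\lambda_n)],\qquad y(t,\lambda):=P^{-1}p(t,\lambda).$$

Fix $t$ and $i\neq j$, and let $\phi:=y_i/y_j$. This real meromorphic function has a pole at $\lambda_i$ and a zero at $\lambda_j$. Replace $\lambda_i,\lambda_j$ by two real points, or by a conjugate pair. Independence shows that $\phi$ is injective on the real axis outside a finite set, and that $\phi(\lambda)\notin\R\cup\{\infty\}$ for nonreal $\lambda\notin Z$. As $\phi$ is an open map, the second property holds for all nonreal $\lambda$. Hence $\phi$ or $-\phi$ maps the upper half plane into itself.

It follows that $\phi$ is a local homeomorphism from $\R$ to $\R\cup\{\infty\}$. It is therefore injective on all of $\R$, and $\lambda_i$ is its only pole. The Herglotz representation gives
$$\pm\phi(\lambda)=a_0+a_1\lambda-\frac{a_2}{\lambda-\lambda_i},\qquad a_1\geq0,\ a_2>0,$$
and injectivity forces $a_1=0$. Thus $\phi$ is a multiple of $(\lambda-\lambda_j)/(\lambda-\lambda_i)$. Consequently
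\begin{equation}y_i(t,\lambda)=\psi(t,\lambda)\frac{\kappa_i(t)}{\lambda-\lambda_i},\label{mob}\end{equation}
where $\psi$ is scalar and $\kappa_i(t):=(\lambda_0-\lambda_i)y_i(t,\lambda_0)$ is absolutely continuous and never zero.

We now use the dynamics. Differentiating $y=P^{-1}p$ gives
$$\dot y_i=(\lambda_i-\lambda)y_i+(P^{-1}b)_i\Big(\sum_k y_k-1\Big).$$
With $\rho_i:=(P^{-1}b)_i/\kappa_i$ and $r:=\sum_k\kappa_k/(\lambda-\lambda_k)-1/\psi$, this reads
$$\dot y_i/y_i=\lambda_i-\lambda+\rho_i(\lambda-\lambda_i)r.$$
By \eqref{mob}, $\dot y_i/y_i-\dot y_j/y_j$ does not depend on $\lambda$. So, for almost every $t$, the function
$$\big[\rho_i(\lambda-\lambda_i)-\rho_j(\lambda-\lambda_j)\big]\,r(t,\lambda)$$
is constant, first on the nonexceptional rational $\lambda$ and then everywhere. Choose such a time $t_0$ with $b(t_0)\neq0$, and $i$ with $\rho_i(t_0)\neq0$. The bracket is a nonzero polynomial of degree at most one. Hence $r(t_0,\lambda)$ is either a nonzero constant or $O(1/\lambda)$.

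At $t_0$ we have
$$y_i=\frac{\kappa_i/(\lambda-\lambda_i)}{\sum_k\kappa_k/(\lambda-\lambda_k)-r}.$$
If $r=O(1/\lambda)$, then $y_i$ does not tend to zero as $\lambda\to-\infty$. This is impossible, because for large negative $\lambda$
$$p(t_0,\lambda)=\int_0^\infty e^{\lambda s}\varphi(s)ds,\quad \varphi(s):=\Phi(t_0,t_0+s)b(t_0+s).$$
Thus $r$ is a nonzero constant, and $p(t_0,\cdot)$ is strictly proper with a common denominator of degree $n$. The components of $\varphi$ therefore agree a.e. with solutions of one scalar equation of order $n$ with constant coefficients. They are independent since $P(t_0)$ is invertible. Hence $\varphi(s)=e^{-sF}f$ with $(F,f)$ controllable.

Finally, $\varphi(s+T)=\Phi(t_0,t_0+T)\varphi(s)$ gives $e^{-TF}=\Phi(t_0,t_0+T)$. So $U(t_0+s):=\Phi(t_0+s,t_0)e^{-sF}$ is periodic and satisfies (ii).
\end{proof}

\subsection{The probability that a parameter is admissible}
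Let $\mathcal H_N$ be the space of real $m\times\nu$ trigonometric polynomials of period $kT$ and degree at most $N$. Take $\nu=n$, and give $G\in\mathcal H_N$ independent standard Gaussian coordinates in an $L^2$-orthonormal basis. Let $\mathsf s_N$ be the probability that $G$ is admissible. Equivalently, $\mathsf s_N$ is the fraction of the unit sphere of $\mathcal H_N$ occupied by admissible parameters. Put
\begin{equation}q:=\frac{\det e^{kT\Lambda}}{\det\Psi^k}=\exp\int_0^{kT}(\tr\Lambda-\tr A(t))\,dt.\label{q}\end{equation}

\begin{theorem}\label{law}
In both cases below, $\mathsf s:=\lim_{N\to\infty}\mathsf s_N$ exists.
\begin{enumerate}
\item[(a)] Let $k=1$. Assume that $A$ and $B$ are $C^\infty$ near some instant at which $[B,\mathcal DB,\dots,\mathcal D^{n-1}B]$ has rank $n$, where $\mathcal D:=A-d/dt$. Let $\mathcal L$ be a compact set of real Hurwitz matrices. There are $c,\alpha_0>0$ such that, for $\Lambda=\alpha L$ with $L\in\mathcal L$ and $\alpha\geq\alpha_0$,
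$$\Big|\frac{\mathsf s}{2q}-1\Big|\leq e^{-c\alpha}.$$
\item[(b)] Assume that \eqref{ltp} is controllable and that every eigenvalue of $e^{T\Lambda}$ is smaller in modulus than every eigenvalue of $\Psi$. There are $c,k_0>0$ such that, for $k\geq k_0$,
$$\Big|\frac{\mathsf s}{2q}-1\Big|\leq e^{-ck}.$$
\end{enumerate}
\end{theorem}

The rank condition in (a) holds for every controllable analytic plant \cite{SM}. Away from that one instant, nothing is added to the assumptions of Section II.

As $N\to\infty$, $G$ becomes white noise. After reversing time, \eqref{syl} takes the form
\begin{equation}dX=(F(s)X+XL)\,ds+H(s)\,dW,\quad 0\leq s\leq\Theta,\label{sde}\end{equation}
where $W$ is a standard $m\times n$ Brownian matrix, $F$ is integrable, $H$ is bounded and $L$ is constant. We treat this equation first.

On an interval $I=[s_0,s_1]$ we have $X(s_1)=\M_IX(s_0)+\xi_I$. Here $\M_I$ is a linear map on $n\times n$ matrices and $\xi_I$ is centered Gaussian, with covariance operator $\Sigma_I$. If $(F,H)$ is controllable on $I$, then $\Sigma_I>0$. Put
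$$q_I:=\exp\int_I(\tr F+\tr L)\,ds.$$
We omit the index when $I=[0,\Theta]$.

Fix \emph{reference coefficients} $(F_0,H_0,L_0)$ on an interval $[0,\tau]$. We require that their map $\M_{[0,\tau]}$ has norm less than $1/2$, and that $(F_0,H_0)$ satisfies the hypothesis of Theorem~\ref{steer}. An \emph{$\varepsilon$-window} is an interval of length $\tau$ on which the coefficients of \eqref{sde}, after translation, differ from the reference by at most $\varepsilon$ in $L^\infty$.

\begin{proposition}\label{core}
There is $\varepsilon>0$, depending only on the reference, such that for every $C_0\geq1$ there are $c,\ell_0>0$ with the following property. Let $\ell\geq\ell_0$ be an integer and assume:
\begin{enumerate}
\item[(H1)] $[0,\Theta]$ ends with $2\ell+1$ consecutive $\varepsilon$-windows;
\item[(H2)] $\|\M_I\|+\|\Sigma_I\|\leq\ell^{C_0}$ and $|\log q_I|\leq C_0\ell$ whenever $I=[0,s]$ and $s$ is an endpoint of one of these windows.
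\end{enumerate}
Then the solution of \eqref{sde} with $X(0)=X(\Theta)$ is invertible on $[0,\Theta]$ with probability $2q(1+r)$, where $|r|\leq e^{-c\ell}$. Moreover, almost surely, $\det X$ either has no zero or takes both signs.
\end{proposition}
\begin{proof}
Let $h$ be either $\det$ or $-\det$, and let $\Omega:=\{h>0\}$. We show that $X$ stays in $\Omega$ with probability $q(1+O(e^{-c\ell}))$. Adding the two cases gives the first assertion.

\emph{Step 1: a martingale.} The columns of $W$ are independent and $h$ is affine in each column. The second order term in It\^o's formula therefore vanishes, and
$$dh(X)=(\tr F+\tr L)h(X)\,ds\pm\tr(\operatorname{adj}(X)H\,dW).$$
So $h(X(s))/q_{[s_0,s]}$ is a continuous square integrable martingale under the law $\Pb_x$ of the solution with $X(s_0)=x$. Let $S_I$ be the event that $X$ stays in $\Omega$ on $I$. Stopping at the first zero of $h$ gives
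\begin{equation}\E_x[h(X(s_1));S_I]=q_Ih(x),\qquad x\in\Omega.\label{mart}\end{equation}
Hence
$$Q_I(x,dy):=\frac{h(y)}{q_Ih(x)}\,\Pb_x(X(s_1)\in dy,\ S_I)$$
is a Markov kernel on $\Omega$. These kernels compose along adjacent intervals.

Suppose that $\Sigma_I>0$, and let $\gamma_I(x,y)$ be the Gaussian transition density. The bridge from $x$ to $y$ is the process
\begin{equation}X(s)+\operatorname{Cov}(X(s),X(s_1))\Sigma_I^{-1}(y-X(s_1))\label{bridge}\end{equation}
under $\Pb_x$. Let $\mathsf b_I(x,y)$ be the probability that it stays in $\Omega$. Then $Q_I$ has the density
$$d_I(x,y):=\frac{h(y)}{q_Ih(x)}\gamma_I(x,y)\mathsf b_I(x,y).$$
If $I$ consists of $I'$ followed by $I''$ and $\Sigma_{I''}>0$, the Markov property of the bridge gives, for all $x,y\in\Omega$,
\begin{equation}d_I(x,y)=\int Q_{I'}(x,dz)\,d_{I''}(z,y).\label{ck}\end{equation}

\emph{Step 2: a trace formula.} For small $\varepsilon$, every window $I$ satisfies
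$$\|\M_I\|\leq\tfrac12,\quad\sigma^2Id\leq\Sigma_I\leq C\,Id,\quad C^{-1}\leq q_I\leq C,$$
where $\sigma>0$ and $C$ depend only on the reference. In particular $\|\M\|\leq4^{-\ell}\ell^{C_0}$ and $\Sigma>0$.

The periodic solution starts at $X(0)=(Id-\M)^{-1}\xi$, which has density $|\det(Id-\M)|\gamma(x,x)$. Given $X(0)=x$, it is the bridge from $x$ to $x$. The probability that it stays in $\Omega$ is therefore exactly
\begin{equation}q\,|\det(Id-\M)|\int_\Omega d(x,x)\,dx.\label{trace}\end{equation}
The middle factor is $1+O(e^{-c\ell})$. We must show the same for the integral.

\emph{Step 3: a drift inequality.} Let $Y$ be a Gaussian matrix with any mean and with covariance at least $\sigma^2Id$. Then
\begin{equation}\Pb(|\det Y|\leq\delta)\leq n\delta^{1/n}/\sigma.\label{small}\end{equation}
Indeed, write $Y=Y_0+\sigma Y_1$ with $Y_1$ standard and independent of $Y_0$. The number $|\det Y|$ is the product of the distances from each column to the span of the previous ones. Given $Y_0$ and the previous columns, each distance is at most $\delta^{1/n}$ with probability at most $\delta^{1/n}/\sigma$.

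On a window $I$, \eqref{mart} and \eqref{small} give
$$\Pb_x(S_I)\leq n\delta^{1/n}/\sigma+q_Ih(x)/\delta.$$
Since $Q_I(1/h)(x)=\Pb_x(S_I)/(q_Ih(x))$, for every $\rho>0$ there is $C_\rho$ such that
\begin{equation}Q_I(1/h)\leq\rho/h+C_\rho.\label{boundary}\end{equation}
On any interval $I$, Jensen's inequality and $|h(y)|\leq|y|^n$ give, for $j\geq1$,
\begin{equation}\int|y-\M_Ix|\,Q_I(x,dy)\leq\Big(\frac{\E\,|\xi_I|^j|\M_Ix+\xi_I|^n}{q_Ih(x)}\Big)^{1/j}.\label{jensen}\end{equation}
Put $V(x):=1+|x|+1/h(x)$. On a window and for $j=n+2$, the right side of \eqref{jensen} is at most $CV(x)^{(n+1)/(n+2)}$. Together with \eqref{boundary} for $\rho=1/2$, this yields
\begin{equation}Q_IV\leq\tfrac34V+C_1,\label{drift}\end{equation}
where $C_1$ depends only on the reference.

\emph{Step 4: contraction on a window.} Consider first the reference coefficients, and let $x,y\in\Omega$. Theorem~\ref{steer} gives a bounded feedback for $(F_0,H_0)$ whose transition matrix satisfies $\Phi_K(\tau)=ye^{-\tau L_0}x^{-1}$. The path $\Phi_K(s)xe^{sL_0}$ joins $x$ to $y$ inside $\Omega$. It solves \eqref{sde} with the noise replaced by a bounded input, so it belongs to the support of the Gaussian measure $\Pb_x$. The continuous map \eqref{bridge} fixes this path. Hence $\mathsf b_{[0,\tau]}(x,y)>0$.

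By variation of constants and Doob's inequality, the bridge depends continuously on $x$, $y$ and the coefficients, in probability for the uniform norm. Staying in $\Omega$ is an open condition, so $\mathsf b_I$ is lower semicontinuous in these data. The set $\{V\leq9C_1\}$ is compact in $\Omega$. After decreasing $\varepsilon$, the density $d_I(x,y)$ thus has a positive lower bound, common to all windows, for $V(x)\leq9C_1$ and $y$ in a fixed closed ball of $\Omega$. This fixes $\varepsilon$.

By \eqref{drift} and Theorem~\ref{harris}, all window kernels contract by the same factor $\theta<1$, in one norm equivalent to $\int V\,d|\mu|$.

\emph{Step 5: evaluation of the trace.} Let $I_0$ be the part of $[0,\Theta]$ before the windows. Let $I_1$ and $I_2$ consist of $I_0$ and the first $\ell$, respectively $2\ell$, windows. Let $I''$ be the last window. Put $R:=\ell^{C_0+1}$, and let $x\in\Omega$ with $|x|\leq R$.

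By (H2), $Q_{I_0}(1/h)\leq e^{C_0\ell}/h$. Applying \eqref{boundary} $\ell$ times with $\rho=e^{-C_0}$ gives $Q_{I_1}(1/h)\leq1/h+C$. Fix $j$ with $\theta e^{C_0/j}<1$, and apply \eqref{jensen} on $I_1$. By (H2),
$$Q_{I_1}V(x)\leq\ell^Ce^{C_0\ell/j}(1+1/h(x)).$$
Fix $x_0\in\Omega$, independent of $\ell$. The next $\ell$ windows contract, so
$$\int V\,d\big|Q_{I_2}(x,\cdot)-Q_{I_2}(x_0,\cdot)\big|\leq Ce^{-c\ell}(1+1/h(x)).$$
On the last window, $d_{I''}(z,x)\leq Ch(x)/h(z)\leq Ch(x)V(z)$. Hence \eqref{ck} gives
$$|d(x,x)-d(x_0,x)|\leq Ce^{-c\ell}(1+h(x)).$$
Since $R$ is polynomial in $\ell$, the integral of this bound over $\Omega\cap\{|x|\leq R\}$ is exponentially small.

On $\{|x|>R\}$ we use
$$d(x,x)\leq\frac{\gamma(x,x)}{q},\qquad d(x_0,x)\leq\frac{C|x|^n\gamma(x_0,x)}{q}.$$
Gaussian tails and (H2) bound both integrals over this set by $Ce^{C_0\ell-c\ell^2}$. As $\int_\Omega d(x_0,x)dx=1$, we obtain $\int_\Omega d(x,x)dx=1+O(e^{-c\ell})$, as required.

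\emph{Step 6: zeros are sign changes.} Let $I$ be $I_2$ or $I''$, and start from an invertible $x$. The martingale of Step 1 is a time changed Brownian motion. Its final value is almost surely nonzero, because $\Sigma_I>0$. If it has a zero, its clock therefore continues beyond the first zero, and it takes both signs. By Fubini's theorem, the same holds for the bridge on $I$ for almost every pair of endpoints.

For the periodic solution, $(X(0),X(\Theta-\tau))$ is an invertible linear image of $(\xi_{I_2},\xi_{I''})$, so it has a density. Given this pair, the two pieces of the path are bridges. The second assertion follows.
\end{proof}

\emph{Proof of Theorem~\ref{law}:}
Let $P$ be the periodic solution of \eqref{syl} driven by white noise. Let $P_N$ be the solution driven by its harmonics of order at most $N$. Then $P_N$ is the conditional expectation of $P$ given these harmonics. By martingale convergence in the space of continuous functions, $P_N\to P$ uniformly, almost surely.

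If $\det P$ has no zero, or takes both signs, the same holds for $\det P_N$ when $N$ is large. So whenever Proposition~\ref{core} applies, $\mathsf s_N$ tends to the probability that $P$ is everywhere invertible. It remains to check (H1) and (H2).

\emph{Case (b).} The process $X(s):=P(-s)$ solves \eqref{sde} with $F(s)=-A(-s)$, $H(s)=B(-s)$, $L=\Lambda$ and $\Theta=kT$. We have $\M_{[0,jT]}X=\Psi^{-j}Xe^{jT\Lambda}$, which decays exponentially in $j$. Take as reference these same coefficients on $[0,jT]$, for a fixed large $j\geq5n$. Then (H1) holds with $\ell$ comparable to $k$. The maps and covariances in (H2) are bounded, and $\log q_I=O(k)$. The number $q_{[0,\Theta]}$ equals \eqref{q}.

\emph{Case (a).} Choose an interval $J=[t_1,t_2]$ near the given instant on which all the matrices $[B,\dots,\mathcal D^{i-1}B]$, $i\leq n$, have constant rank. Their ranges form a smooth flag $E_1\subset E_2\subset\cdots$ ending with $\R^n$. The operator $\mathcal D$ induces surjections $E_i/E_{i-1}\to E_{i+1}/E_i$.

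Choose a smooth basis adapted to this flag, and extend it to a smooth $T$-periodic basis. This change of coordinates affects neither admissibility nor $q$. On $J$, only the first block row of $B$ is now nonzero, and it has full row rank. The matrix $A$ is block upper Hessenberg, and its subdiagonal blocks have full row rank. Let $A_-$ be its block subdiagonal part.

Let $\Delta$ be block diagonal with $i$th block $\alpha^{i-1/2}Id$, and put
$$X(s):=\Delta P(t),\qquad t=t_1+T-s/\alpha,\qquad\Theta=\alpha T.$$
Then $X$ solves \eqref{sde} with $F=-\alpha^{-1}\Delta A\Delta^{-1}$ and $H=\alpha^{-1/2}\Delta B$. Again $q_{[0,\Theta]}$ equals \eqref{q}. For $t\in J$,
$$F=-A_-(t)+O(1/\alpha),\qquad H=B(t).$$
Fix $L_0\in\mathcal L$ and take $F_0:=-A_-(t_1)$, $H_0:=B(t_1)$. This constant pair is controllable, $F_0$ is nilpotent and $L_0$ is Hurwitz. So the triple is a valid reference for large $\tau$.

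Let $\varepsilon$ be given by Proposition~\ref{core}, and move $t_2$ close to $t_1$. For $L$ near $L_0$ and $\alpha$ large, (H1) holds with $\ell$ comparable to $\alpha$. The transition matrices of $A$ over one period are bounded, $e^{sL}$ is bounded for $s\geq0$, and $\Delta^{\pm1}$ are polynomially bounded in $\alpha$. Also $\log q_I=O(\alpha)$. This gives (H2). Finitely many neighborhoods cover $\mathcal L$, which ends the proof. \hfill$\blacksquare$

\begin{remark}
By Girsanov's theorem, the kernels $Q_I$ correspond to adding the drift $HH'(X')^{-1}$ to \eqref{sde}. In the original variables, this adds $B'(P')^{-1}$ to the noise $G$. The parameter proposed in \cite[Theorem 5]{RD} has the same form, with the open loop Floquet factor in place of the closed loop factor $P$.
\end{remark}

\begin{remark}
Let $a(s)=s^n+a_{n-1}s^{n-1}+\cdots+a_0$ be a real Hurwitz polynomial. Let $y_1,\dots,y_n$ be the $kT$-periodic solutions of $a(-d/dt)y_i=w_i$, with independent white noises $w_i$. Apply case (b) to the companion pair with $\Lambda=0$. The Wronskian of $y_1,\dots,y_n$ then has no zero with probability asymptotic to $2e^{-a_{n-1}kT}$ as $k\to\infty$. This gives an exact persistence rate in every dimension.
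\end{remark}

\subsection{One controller state restores genericity}
Singular square matrices form a hypersurface, which a curve can cross in a stable way. Rank deficient $n\times(n+1)$ matrices have codimension two. This suggests solving \eqref{syl} with $\nu=n+1$. Two points need care: $P(t)$ may be confined to a proper subspace of matrices, and it is only absolutely continuous in $t$. We take $k=1$.

\begin{theorem}\label{extra}
Let \eqref{ltp} be controllable and let $\Lambda$ be a nonresonant $(n+1)\times(n+1)$ matrix. Assume that $e^{T\Lambda}$ is cyclic, or that \eqref{ltp} is controllable on every interval of length $T$. There is $N_0$, depending on the plant and on $\Lambda$, such that for $N\geq N_0$ the set of $G\in\mathcal H_N$ with
\begin{equation}\operatorname{rank}P(t)=n\quad\text{for all }t\label{rank}\end{equation}
is open and its complement has measure zero.

For each such $G$ there is a trigonometric polynomial row $w$ such that $\hat P:=\begin{pmatrix}P\\w\end{pmatrix}$ is invertible for all $t$. The controller with scalar state $\eta$,
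\begin{equation}z:=\hat P^{-1}\begin{pmatrix}x\\\eta\end{pmatrix},\quad u=-Gz,\quad\dot\eta=(\dot w+w\Lambda)z,\label{ctrl}\end{equation}
has continuous $T$-periodic coefficients and gives $\dot z=\Lambda z$.
\end{theorem}
\begin{proof}
\emph{Step 1: a fixed instant.} Fix $t$. Put $S:=\Phi(t,t+T)$ and $M:=e^{T\Lambda}$. Let the columns $r_j$ of $R$ be a basis of the space of vectors $\int_t^{t+T}\Phi(t,s)B(s)u(s)ds$. The pair $(S,R)$ is controllable, since \eqref{ltp} is.

Trigonometric polynomials are dense in $L^2$. By \eqref{stein}, as $G$ ranges over them, $P(t)$ therefore ranges over the space $\mathcal X$ of solutions of
$$X-SXM=RY,\qquad Y\text{ arbitrary}.$$
We claim that, after complexification, the matrices of rank less than $n$ have codimension at least two in $\mathcal X$. If $R$ has rank $n$, then $\mathcal X$ is the whole matrix space and this is classical.

Assume now that $M$ is cyclic. For a nonzero complex row $v$, the holomorphic functional calculus gives
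$$vX=\sum_jY_jf_{v,j}(M),\qquad f_{v,j}(\zeta):=v(Id-\zeta S)^{-1}r_j,$$
where the $Y_j$ are the rows of $Y$. Let $\chi$ be the monic greatest common divisor of the characteristic polynomial of $M$ and the numerators of the $f_{v,j}$. Let $\delta$ be its degree. By B\'ezout's identity, the range of $Y\mapsto vX$ is the row space of $\chi(M)$. As $M$ is cyclic, this range has dimension $n+1-\delta$.

If $\mu$ is a root of $\chi$ of multiplicity $\delta_\mu$, then $v$ annihilates $S^{i-1}(Id-\mu S)^{-i}R$ for $1\leq i\leq\delta_\mu$. By partial fractions, the columns of all these matrices span the range of
$$\prod_\mu(Id-\mu S)^{-\delta_\mu}\,[R,SR,\dots,S^{\delta-1}R].$$
Controllability shows that this range has dimension at least $\min(\delta,n)$. So $\delta<n$, and the directions $[v]$ with a given $\chi$ lie in a projective space of dimension at most $n-1-\delta$.

The pairs $([v],X)$ with this $\chi$ and with $vX=0$ thus form a constructible set of dimension at most
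$$(n-1-\delta)+\dim\mathcal X-(n+1-\delta)=\dim\mathcal X-2.$$
There are finitely many possible $\chi$, and the claim follows.

\emph{Step 2: a common degree.} A complex algebraic cone has codimension at least two if and only if some complex $2$-plane meets it only at the origin. By Step 1, there is a complex $2$-plane of trigonometric polynomials whose nonzero elements all give $\operatorname{rank}P(t)=n$. Its unit sphere is compact, so the same plane works for all times near $t$. Finitely many planes then cover $[0,T]$. Let $N_0$ bound their degrees.

Let $N\geq N_0$ and $D:=\dim\mathcal H_N$, and let $\mathcal E_t$ be the linear map $G\mapsto P(t)$ on $\mathcal H_N$. For every $t$, the real algebraic set $\{G:\operatorname{rank}\mathcal E_tG<n\}$ has dimension at most $D-2$.

\emph{Step 3: all instants.} Consider the semialgebraic set of pairs $(\mathcal E,G)$ such that $\mathcal E:\mathcal H_N\to\R^{n\times(n+1)}$ is linear and $\operatorname{rank}\mathcal EG<n$. By $C^1$ cell decomposition \cite[Chapter 7]{vdD}, it is a finite union of cells. Each cell is $C^1$-diffeomorphic, over its projection $\Gamma$ to the space of maps $\mathcal E$, to $\Gamma\times(0,1)^j$. If $\Gamma$ contains some $\mathcal E_t$, then $j\leq D-2$ by Step 2.

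The curve $t\mapsto\mathcal E_t$ is absolutely continuous, hence rectifiable. The part of each cell lying over this curve therefore has Hausdorff dimension at most $D-1$. Its projection to $\mathcal H_N$ has measure zero. This proves \eqref{rank} for almost every $G$. Openness follows from compactness of $[0,T]$.

\emph{Step 4: the controller.} Under \eqref{rank}, the row of signed maximal minors of $P(t)$ is continuous, periodic, nonzero and orthogonal to the rows of $P(t)$. Any trigonometric polynomial $w$ sufficiently close to it makes $\hat P$ invertible. With \eqref{ctrl} we have $x=Pz$, and \eqref{syl} gives $\dot x=(\dot P+P\Lambda)z$. Hence $\frac{d}{dt}(\hat Pz)=(\dot{\hat P}+\hat P\Lambda)z$, that is, $\dot z=\Lambda z$.
\end{proof}

\begin{remark}
Theorem~\ref{extra} covers every nonresonant target with distinct Floquet multipliers. As in the LTI case, the design is to draw $G$ and solve one linear equation. Theorem~\ref{law} shows that the controller state cannot be removed from the statement.
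\end{remark}

\section{Illustrative example}
\subsection{Scalar plants}
For $n=1$, the law can be checked by an exact computation. Let $k=1$, $B\neq0$ and $q<1$. With white noise as parameter, $Y(t):=\Phi(0,t)P(t)e^{t\Lambda}$ has the increments of a time changed Brownian motion, and $Y(T)=qY(0)$. Normalize the total variance to one. Then $Y(0)=\xi/(1-q)$ with $\xi$ standard Gaussian. A Brownian bridge between two points $y_0,y_1$ of the same sign avoids zero with probability $1-e^{-2y_0y_1}$. Hence
$$\mathsf s=1-\E\exp\Big(-\frac{2q\,\xi^2}{(1-q)^2}\Big)=\frac{2q}{1+q}.$$

To see the effect of the extra state, take $\dot x=\cos(\omega t)u$. For $G=1$ and a real pole $\lambda\neq0$,
$$p(t,\lambda)=-\frac{\lambda\cos\omega t+\omega\sin\omega t}{\lambda^2+\omega^2}.$$
It vanishes twice per period, so the static design fails. For $G=[1\ 1]$ and two distinct nonzero real poles, the two entries of $P$ have no common zero. The controller \eqref{ctrl} then places both poles.

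\subsection{The plant of Riedinger and Daafouz}
The example of \cite[Section IV]{RD} has $n=2$, $T=1$, $\int_0^1\tr A=2$ and $B=(b_{11},0)'$, with
$$b_{11}(t)=1+2\cos4\pi t+4\sin12\pi t.$$
The function $b_{11}$ has zeros, while condition (ii) of Theorem~\ref{rigid} would keep $Bg$ away from zero. So the counter-example of \cite{RD} cannot be repaired by a bounded input weight: every $g$ fails for some nonresonant observable pair $(c,\Lambda)$.

The coefficients are analytic on $(0,1/2)$, and there $\det[B,\mathcal DB]=b_{11}^2a_{21}$ is not identically zero. Theorem~\ref{law}(a) applies. For $\Lambda=\alpha\operatorname{diag}(-5,-7)$ it gives
$$\mathsf s=2e^{-2-12\alpha}\big(1+O(e^{-c\alpha})\big).$$
The poles of the counter-example correspond to $\alpha=1$, where the leading term is about $1.7\cdot10^{-6}$. This figure is only indicative, since we have not computed $\alpha_0$.

The plant is controllable, and its Floquet exponents have real part $1$ \cite{RD}. By Theorem~\ref{extra}, almost every $1\times3$ parameter with enough harmonics places the poles $-5$, $-7$ and any third negative pole.

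\subsection{Open question}
In Theorem~\ref{law}, the number of harmonics tends to infinity first. We have not treated the regime where $N$ is comparable to $\alpha$ or $k$, nor the case where target and open loop poles interlace. We also do not know whether a bound $\limsup_N\mathsf s_N\leq C_nq$, with $C_n$ depending only on $n$, holds for all plants and all nonresonant targets.

\section{Conclusion}
We have examined the two classical rules for choosing the parameter of a Sylvester equation. For at least two states and a fixed input weight, the observability test is valid for all nonresonant targets only on plants that are LTI in periodic coordinates. In the two regimes of Theorem~\ref{law}, a random parameter with many harmonics succeeds with probability asymptotic to twice the volume contraction that the feedback must supply. With one controller state and enough harmonics, a random parameter succeeds almost surely, for every controllable plant and every nonresonant target with cyclic monodromy.

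\end{document}
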